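# Equivalence and Common Expressive Power in Partially Adjacent TPTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-variable Timed Propositional Temporal Logic (1-TPTL) with past is undecidable. Krishna, Madnani, Nag and Pandya recovered decidability over finite timed words by permitting adjacent timing constraints in only one direction of time. Their logic is the union of two halves, one for each direction, and implication from one half to the other is undecidable. We prove that, over finite timed words, *equivalence* across the halves is nevertheless decidable. This also holds for partially punctual MTL and in the presence of automata modalities.

We then determine what the halves have in common, up to sets of measure zero. A property of finite timed words is almost everywhere definable in both halves if and only if it is almost everywhere definable in MITL with past and rational endpoints. The exceptional null set cannot be removed, and this second result fails for automata modalities.

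## 1. Introduction

Metric Temporal Logic (MTL) attaches time intervals to the until and since modalities of LTL. With both modalities, satisfiability is undecidable [4]. There are two classical remedies. The logic MITL forbids punctual intervals [2]. Over finite timed words, one can instead keep punctuality and give up the past [15]. Partially punctual MTL (PMTL) combines the two: it allows punctual intervals on until or on since, but not on both [14].

In 1-TPTL, a freeze quantifier records the current time and later guards refer to it. Here the counterpart of non-punctuality is *non-adjacency*: under one freeze quantifier, no non-zero constant may serve as both a lower and an upper bound [10]. Krishna, Madnani, Nag and Pandya [11] showed that 1-TPTL stays undecidable even with topologically open guards. They also showed that satisfiability over finite words is decidable when adjacency is confined to one direction. Their logic, *partially adjacent* 1-TPTL, is the union of $\mathsf{NA}^-$, which allows adjacency in the future, and $\mathsf{NA}^+$, which allows it in the past.

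This leaves open how the two halves are related. Can one tell whether a formula of one half says the same as a formula of the other? The question arises, for instance, when a future specification is rewritten with past operators. The usual reduction to satisfiability is of no use, because it mixes the two directions. And which properties belong to both halves? The *formulae* in both are the non-adjacent ones [11], but there are more common *properties*. For example, "two events are exactly one time unit apart" can be stated from either end.

We answer these questions as follows.

1. **Equivalence is decidable** for partially adjacent 1-TPTL over finite timed words, although implication is not (Theorem 3.1). The proof also covers PMTL and the partially adjacent automata modalities of [11].

2. **Up to measure zero, the common part of the halves is MITL** with past and rational endpoints (Theorem 4.1, again for finite timed words). Equivalently, it consists of the properties given by formulae that are both open and non-adjacent. Thus every adjacency that can be moved from the future into the past can be removed altogether, outside a null set.

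Both results come from one property, which we call *sortability*. Cut a timed word in two, and compare the events of the two sides by the fractional parts of their time stamps. We show that if a language is definable in both halves, then in every long interleaving of the two sides some stretch can be disentangled without affecting membership.

Among earlier results, [13] shows that punctuality in one direction cannot in general be traded for punctuality in the other, and [7] proves expressive equivalences among non-punctual logics. The use of Higman's lemma for timed logics goes back to [15, 12]. The closest result in spirit is untimed: a language is regular if both it and its complement are recognised by well-structured transition systems [5]. We know of no earlier decision procedure for equivalence across the two directions, nor of a description of their intersection.

## 2. Preliminaries

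### 2.1 Timed Words and Logics

A *timed word* is a non-empty finite sequence of events. Each event $x$ has a letter from a finite alphabet and a real time stamp $\tau_x$, and time stamps do not decrease. A word is *strict* if they increase, and *generic* if no two of them differ by an integer. We use the pointwise semantics and evaluate formulae at the first event. Translating all time stamps has no effect.

Two languages agree *almost everywhere* if, for each sequence of letters, the vectors of time stamps on which they differ form a Lebesgue null set. The non-generic words form a null set.

MTL has the strict modalities $\mathsf U_I$ and $\mathsf S_I$. MITL is its fragment with non-singleton intervals, and includes $\mathsf S_I$. The logic 1-TPTL extends LTL with past by a quantifier $x.\theta$, which stores the current time in $x$, and by guards $T-x\in I$, which test the current time minus $x$. Each guard belongs to the nearest enclosing quantifier. By prefixing a quantifier we may assume that there is one.

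A formula in negation normal form is in $\mathsf{NA}^-$ if no negative number occurs both as a lower and as an upper endpoint among the guards of one quantifier. The class $\mathsf{NA}^+$ is defined in the same way with positive numbers. A formula is *non-adjacent* if it is in both classes and *partially adjacent* if it is in at least one. A formula is *open* if its intervals are open under an even number of negations and closed under an odd number.

Endpoints are rational. We always rescale the given formulae so that their endpoints are integers.

### 2.2 Forward and Backward Sentences

We treat these logics in a common format. Fix an integer $K\ge1$. A *modality* is a formula $\mu(x)$ of monadic second-order logic of order, MSO[<]. Its unary predicates are *arguments* $P_1,\dots,P_n$ and *guards* $G_j^{<},G_j^{\le}$ for integers $|j|\le K$.

*Formulae* are built from letters by applying modalities. The formula $\mu(\theta_1,\dots,\theta_n)$ holds at an event $x$, the *anchor*, if $\mu(x)$ is true when $P_i$ is the set of events satisfying $\theta_i$ and
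$$G_j^{\lhd}=\{y:\tau_y-\tau_x\lhd j\}\qquad(\lhd\in\{<,\le\}).$$
A *sentence* is an MSO[<] sentence whose predicates are formulae. Its *depth* is the nesting depth of its modalities. It is *first-order* if no set quantifier occurs in it.

A modality is *monotone at $j$* if its truth is always preserved by enlarging the two guards of index $j$, or is always preserved by shrinking them. Here "always" ranges over all interpretations of the predicates in finite orders. A sentence is *forward* if all its modalities are monotone at every $j<0$, and *backward* if they are monotone at every $j>0$. Both classes are closed under Boolean operations, and reversing time exchanges them.

Every $\mathsf{NA}^-$ formula is a first-order forward sentence. To see this, make each freeze quantifier a modality, and write a guard with endpoints $l,u$ as $\neg G_l\wedge G_u$. For $j<0$, the guards of index $j$ then occur with only one polarity. Likewise, $\mathsf{NA}^+$ formulae are first-order backward sentences. The same translation applies to PMTL. It also applies, with set quantifiers for runs of automata, to the two partially adjacent fragments of the logic PnEMTL of [11].

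The *$k$-type* of an untimed word is the set of sentences of quantifier rank at most $k$ that it satisfies. The $k$-types form a finite computable monoid under concatenation. For first-order sentences we use first-order types, whose monoid is aperiodic. Throughout, $r$ exceeds the quantifier rank of the modalities and the outer sentence under discussion.

**Lemma 2.1.** *Equivalence of a forward and a backward sentence reduces to the same problem over strict words.*

*Proof.* Guards do not distinguish simultaneous events. By the usual composition of Ehrenfeucht–Fraïssé games, there is therefore a computable $k$ such that a maximal block of simultaneous events can be replaced by any block of the same $k$-type. So we may bound the length of blocks and regard each block as a single letter. Replace each formula by one formula for each place in a block. The guards are copied unchanged, so monotonicity is preserved. ∎

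From now on words are strict. Guards of index $0$ are then expressible by the order, and we drop them.

### 2.3 Tracks, Stacks and Views

Given a real number $c$, the *cut*, write each time as $c+t+a$ with $t\in\mathbb Z$ and $a\in[0,1)$. We call $t$ its *track* and $a$ its *phase*. The negative tracks form the *left part* of a word, and the others its *right part*.

The *stack* of a set of tracks is a word of *columns*, one for each phase occupied in those tracks, in increasing order. A column records the letter, or a blank, that each track has at that phase. Truth depends only on the stack of all tracks.

A *labelling* gives each event a truth value for each subformula. It is *consistent at $x$* if the letters are labelled correctly at $x$, and each modality is labelled at $x$ with the value computed from the labels of its arguments. By induction on depth, only the true labelling is consistent everywhere.

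The *view* of a phase on a labelled track consists of three items: the $r$-type of the events of smaller phase, the labelled event at that phase if there is one, and the $r$-type of the events of larger phase. The value of a modality at an anchor on track $t$ is determined by the views of its phase on the tracks $t-K,\dots,t+K$, together with the $r$-types of what precedes and follows these tracks.

**Lemma 2.2.** *Let $\mu$ be monotone at $j\neq0$, and let $x$ lie on track $t$ of a labelled word. Delete some events from track $t+j$ without changing the $r$-type of that track or the view on it of any surviving event. Then the value of $\mu$ at $x$ does not change.*

*Proof.* Let $a$ be the phase of $x$. The claim is clear if a surviving event has phase $a$. Otherwise, consider in the old track the gap just after the last survivor before $a$, and the gap just before the first survivor after $a$. If such a survivor is missing, use the corresponding end of the track. Both gaps have, in the old track, the view that $a$ has in the new one.

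Now let the guards of index $j$ end at the first gap, then at $a$, then at the second gap. These interpretations increase. The first and the last give the new value of $\mu$, so by monotonicity the middle one does too. ∎

### 2.4 Satisfiability

For partially adjacent 1-TPTL, the next statement is the decidability theorem of [11]. We include a proof because we need it for all forward and backward sentences.

**Proposition 2.3.** *Satisfiability of forward sentences, and of backward sentences, is decidable over finite strict words.*

*Proof.* By symmetry, consider a forward sentence. A *row* is a labelled stack on the tracks $-K,\dots,K$, together with claimed $r$-types for the earlier and the later tracks, that is consistent on track $0$. Mark each column with its views. The rows form a regular set.

A row $R'$ *follows* $R$ if, after shifting track numbers by one, two conditions hold:

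- The types of the shared tracks are equal, and the claimed types are updated by the track dropped and the track added.
- The marked stack of the shared tracks in $R$ is a subword of that in $R'$.

A *run* is a finite sequence of rows, each following the previous one. We require that everything before track $0$ is empty in the first row, that everything after track $0$ is empty in the last row, and that the total type satisfies the sentence and is that of a non-empty word.

Every model gives a run. Conversely, given a run, assign phases to its columns so that the subword embeddings preserve them. Take track $0$ of row $i$ as track $i$ of a timed word. Row $i$ holds a copy of track $i+j$, of the correct type. For $j>0$, the column of an anchor on track $i$ survives until row $i+j$, so the anchor has the same view on the copy as on the real track. For $j<0$, the real track arises from the copy by a deletion as in Lemma 2.2. Hence the labelling is consistent, and we have a model.

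Finally, consider the types and marked stacks that can be handed to the next row after at most $n$ rows, and close this set upwards under the subword order. These sets are effectively regular and increase with $n$. By Higman's lemma [6] they stabilise, which decides the existence of a run. ∎

## 3. Equivalence Checking for Partially Adjacent 1-TPTL

This section proves our first result.

**Theorem 3.1.** *Over finite timed words:*

1. *It is decidable whether a forward and a backward sentence are equivalent, and whether they agree almost everywhere. Hence both problems are decidable for arbitrary pairs of formulae of partially adjacent 1-TPTL, PMTL or partially adjacent PnEMTL.*
2. *Implication is undecidable, already for PMTL.*

We show that every language definable in both directions is sortable. We then show that sortability can be certified for each sentence separately, and that two sortable sentences can be compared.

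### 3.1 Sortable Languages

Fix a cut. For $0\le a<b\le1$, the *slice* $[a,b)$ consists of the events with phase in $[a,b)$. Its *left sort* compresses the phases of its left events affinely into the first half of $[a,b)$, and those of its right events into the second half. The *right sort* does the opposite. Neither changes the stack of the left part or that of the right part. A sort is *harmless* for a word and a language if it does not change membership.

A language is *$N$-sortable* if, for every word, every cut, all phases $0\le a_0<\dots<a_N\le1$ and each of the two kinds of sort, the sort of some slice $[a_i,a_j)$ is harmless. It is *sortable* if it is $N$-sortable for some $N$.

**Theorem 3.2.** *A language of finite strict words that is defined both by a forward and by a backward sentence is sortable.*

For example, consider the open $\mathsf{NA}^-$ property "for every $\mathsf a$, the last event less than one time unit later is a $\mathsf b$, and the next event is between one and two units later". Put $\mathsf a^n$ on track $-1$ and $(\mathsf{bc})^n$ on track $0$, with phases in the order $(\mathsf{bac})^n$. The property holds, and every left sort of a block of consecutive triples destroys it. So it is not definable in $\mathsf{NA}^+$.

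**Lemma 3.3.** *From $N$ one can compute $N'$ with the following property. Given two $N$-sortable languages, one word for each, a cut, a kind of sort and $N'+1$ phases, some slice between these phases is harmless for both words.*

*Proof.* Colour each pair of phases by the two answers to "is the sort harmless?". Ramsey's theorem gives a monochromatic set of $N+1$ phases. Its colour must be yes for both words. ∎

### 3.2 Windows

Let $d\ge1$ bound the depth of the sentences considered, and put $D=2dK$. The *window* of a word is the stack of its tracks $-D,\dots,D-1$. We can evaluate sentences on a window by reading it as a timed word whose letters also name their tracks. The next lemma is a locality statement in the spirit of [9], in a form that preserves monotonicity.

**Lemma 3.4.** *For each sentence $\varphi$ there are a finite-valued function $p$ of the left stack, a finite-valued function $q$ of the right stack, and sentences $\varphi_{p,q}$, such that a word satisfies $\varphi$ iff its window satisfies $\varphi_{p,q}$. If $\varphi$ is forward, backward or first-order, so are the $\varphi_{p,q}$.*

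*Proof.* Call a finite-valued function of the word *good* if it is determined by finite-valued functions of the left stack and of the right stack, and by finitely many window sentences of the required kind. Let $V_i$ consist of the tracks $-iK,\dots,iK-1$. For $i\le d$ we construct a good function $\gamma_i$ such that, for each fixed value of $\gamma_i$, the subformulae of depth at most $i$ satisfy:

- (a) Their values to the left of $V_i$ are determined by the left stack, and to the right of $V_i$ by the right stack.
- (b) Their values on $V_{2d-i}$ are given by formulae of the required kind, evaluated in the window.

For $i=0$ this is trivial. Given $\gamma_i$, label the word by these subformulae. By (a) and (b), the $r$-types of the following are good: $V_i$, the two sides of $V_i$, and the two sides of $V_{2d-i}$. For $i<d$, let $\gamma_{i+1}$ consist of these types and $\gamma_i$.

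For an anchor to the left of $V_{i+1}$, all guards are constant on $V_i$ and beyond. That portion therefore matters only through its type. This and the symmetric statement give (a).

For an anchor in $V_{2d-i-1}$, all guards are constant on each side of $V_{2d-i}$. Replace the two sides by fixed words of the same types. This turns each modality into a modality on $V_{2d-i}$ with the same monotonicity properties, and gives (b).

At $i=d$, the $r$-type of the whole labelled word is good, and it determines $\varphi$. ∎

Let $C$ be the alphabet of window columns. The morphisms $\pi_{\mathsf L},\pi_{\mathsf R}:C^*\to C^*$ keep only the left, respectively right, events, and drop columns that become blank. Guards are first-order definable from tracks and the order of columns. So the windows satisfying a sentence form a regular language, which is first-order definable if the sentence is first-order.

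**Lemma 3.5.** *Let $F\subseteq C^*$ be defined by a forward sentence, and let $f$ be its syntactic morphism.*

1. *The columns of non-empty words can be coloured with finitely many colours so that the following holds. If $s$ embeds in $s'$ as a coloured subword, then some $s''$ satisfies $\pi_{\mathsf L}(s'')=\pi_{\mathsf L}(s)$, $\pi_{\mathsf R}(s'')=\pi_{\mathsf R}(s')$ and $f(s'')=f(s)$.*
2. *If $f(s)$ and $f(\pi_{\mathsf R}(s))$ are idempotent, then $f(s\,\pi_{\mathsf R}(s)\,s)=f(s)$.*

*For backward sentences the same holds with $\mathsf L$ and $\mathsf R$ exchanged.*

*Proof.* The true labels and the views of a column are MSO-definable. So there is a morphism $\alpha$ into a finite monoid such that they are determined by the column and the $\alpha$-values of the prefix before it and the suffix after it. Colour the column by these two values. Obtain $s''$ from $s'$ by deleting the left events outside the image of the embedding.

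We first show that $s''\in F$ iff $s\in F$. Give $s''$ the labels inherited from $s'$. Its labelled left part is then that of $s$. Hence the deletion preserves the types of the left tracks and the views of their surviving events. By Lemma 2.2, applied to one left track after another, the labelling is consistent at every right event.

A left event has the same views as in $s$. On left tracks this holds because the left parts agree. On right tracks it holds because the embedding preserves colours. So the labelling is consistent there too, and is the true labelling. All tracks have the same types as in $s$, which proves the claim.

The embedding extends to a coloured embedding of $usv$ in $us'v$ for all $u,v$. The claim therefore holds in every context, so $f(s'')=f(s)$. This proves (1).

For (2), take a power $t$ of $s$ with $\alpha(t)$ idempotent, and embed $tt$ in $ttt$ by skipping the middle copy. The construction gives $f(t\,\pi_{\mathsf R}(t)\,t)=f(tt)$, which is the required equation. ∎

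### 3.3 Proof of Theorem 3.2

The difficulty is that the two sentences need only agree on windows that occur in actual words. We therefore cannot pump windows freely. Instead, we combine the left part of one word with the right part of a much larger one.

Let $\varphi$ be forward and $\psi$ backward, and suppose that they define the same language, which is not sortable. Suppose that left sorts fail for every $N$; right sorts are treated at the end.

**Choosing the words.** There are words with arbitrarily many marked phases in which no slice is harmless. By passing to a subsequence, assume that the values $p,q$ of Lemma 3.4 are constant, for both sentences. This fixes a forward language $F$ and a backward language $G$ of windows, with syntactic morphisms $f$ and $g$. Put
$$h=(f,\ f\pi_{\mathsf L},\ f\pi_{\mathsf R},\ g,\ g\pi_{\mathsf L},\ g\pi_{\mathsf R}).$$

By Ramsey's theorem and a further subsequence, we obtain words $w_n$ with windows
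$$u_n\,s_{n,1}\,s_{n,2}\cdots\,v_n .$$
The number of *blocks* $s_{n,i}$ tends to infinity, and sorting any block changes membership. In particular, blocks are non-empty. All blocks have the same idempotent $h$-value, and $h(u_n)$ and $h(v_n)$ do not depend on $n$. We may absorb a block into each of $u_n$ and $v_n$.

Write $u=f(u_n)$ and $v=f(v_n)$. Write $e,e_{\mathsf L},e_{\mathsf R}$ for the $f$-values of a block and of its two projections. Then $ue=u$ and $ev=v$. Lemma 3.5(2) gives $ee_{\mathsf R}e=e$. Since sorting a block changes membership,
$$\text{exactly one of }\quad uev\quad\text{and}\quad ue\,e_{\mathsf L}e_{\mathsf R}\,ev\quad\text{lies in }f(F).\tag{1}$$

**A hybrid window.** Fix a large number $Q$, depending only on $h$. Divide the blocks of each $w_n$ into $Q$ consecutive non-empty groups. By passing to a subsequence, we can make the size of each group strictly increase with $n$. Colour $u_n$, $v_n$ and each block separately, as in Lemma 3.5(1).

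Apply Higman's lemma first to coloured words and then to sequences of them. We get $n<m$ such that $u_n$ embeds in $u_m$, $v_n$ embeds in $v_m$, and each group of $w_n$ embeds block by block in the corresponding group of $w_m$.

Modify the window of $w_m$ as follows. Replace $u_m$, $v_m$ and every block in the image of the embedding by the word $s''$ of Lemma 3.5(1). Call these blocks *mixed*; their $f$-value is $e$. Replace every other block by its right projection. Call these blocks *pure*; their $f$-value is $e_{\mathsf R}$. The resulting word $H$ has the left projection of the window of $w_n$ and the right projection of the window of $w_m$.

Every word with these two projections is the window of a timed word that has the left stack of $w_n$ and the right stack of $w_m$. Indeed, choose phases in $(0,1)$ for its columns, and extend them to each of the two stacks, preserving order. Consequently $F$ and $G$ agree on all words with these projections.

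Each group contains both a mixed and a pure block. So $H$ has at least $Q/2$ maximal sequences of consecutive pure blocks. For large $Q$, Ramsey's theorem selects four of them whose starting points give a factorisation
$$H=u'\,t_1t_2t_3\,v',\qquad h(t_1)=h(t_2)=h(t_3)\ \text{idempotent}.$$
Each $t_i$ begins with a pure block and ends with a mixed one. Let
$$H'=u'\,t_1\,\pi_{\mathsf L}(t_2)\,\pi_{\mathsf R}(t_2)\,t_3\,v'.$$
This word has the same projections as $H$.

**The forward side.** From $ee_{\mathsf R}e=e$ and idempotence we get
$$f(u't_1)=ue,\qquad f(t_2)=e_{\mathsf R}e,\qquad f(t_3v')=e_{\mathsf R}ev.$$
The projections of $t_2$ have $f$-values $e_{\mathsf L}$ and $e_{\mathsf R}$. Thus $f(H)=uev$ and $f(H')=ue\,e_{\mathsf L}e_{\mathsf R}\,ev$. By (1), exactly one of $H,H'$ is in $F$.

**The backward side.** The word $\pi_{\mathsf R}(t_2)$ has the same idempotent $g$-value as the pure block that begins $t_3$. Hence $g(\pi_{\mathsf R}(t_2)t_3)=g(t_3)$. The backward form of Lemma 3.5(2) now gives
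$$g(t_1\,\pi_{\mathsf L}(t_2)\,\pi_{\mathsf R}(t_2)\,t_3)=g(t_2\,\pi_{\mathsf L}(t_2)\,t_2)=g(t_2)=g(t_1t_2t_3).$$
So $G$ contains both or neither of $H,H'$. This contradicts the agreement of $F$ and $G$.

For right sorts, factorise $H$ at the ends of the sequences of pure blocks instead of their starts. Then $\pi_{\mathsf R}(t_2)$ is absorbed by $t_1$, and the computation is the mirror image. ∎

### 3.4 Proof of Theorem 3.1

**Lemma 3.6.** *Given $N$ and a forward or backward sentence $\varphi$, it is decidable whether its language is $N$-sortable.*

*Proof.* A cut $c$ and phases $a_0<\dots<a_N$ induce a marking of the word. An event on one of the tracks $-K,\dots,K-1$ is marked by its track and by the position of its phase among the $a_i$. Every other event is marked as far left or far right.

A marking arises in this way iff a system of difference constraints in the unknowns $c,c+a_0,\dots,c+a_N$ is solvable. Only the first and last event with each mark matter in this system. Eliminating the unknowns leaves finitely many integer bounds on differences between these events. Each bound is expressed by a modality with a single, positive guard. So legality of a marking is expressed by a sentence that is both forward and backward.

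Fix a kind of sort. Sorting $[a_i,a_j)$ can change a guard only between two events of the slice that lie on opposite sides of the cut, both within the tracks $-K,\dots,K-1$. For such a pair, the new value is determined by their marks. In every modality, substitute this value for the guard on such pairs, and keep the guard on all other pairs. This preserves monotonicity. We obtain a sentence $\varphi_{ij}$ that holds in the marked word iff $\varphi$ holds after the sort.

A violation of $N$-sortability is now a legally marked model of $\bigwedge_{i<j}(\varphi\leftrightarrow\neg\varphi_{ij})$. Apply Proposition 2.3 for each kind of sort. ∎

**Lemma 3.7.** *Given two sentences and a number $N$ such that both their languages are $N$-sortable, one can decide whether they are equivalent on strict words.*

*Proof.* Use the cut $0$. An *inversion* is a pair of events in which the event on the later track has phase at most that of the other. A left sort creates no inversion, and removes all inversions that lie in its slice and cross its cut.

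If the sentences differ, take a distinguishing word with the fewest inversions. Then no two tracks have $N'$ disjoint phase intervals that each contain an inversion between them. Otherwise Lemma 3.3, at an integer cut between these tracks, would give a distinguishing word with fewer inversions.

Break each track between two consecutive events whenever the closed interval between their phases contains the phase of an event on another track at distance at most $K$. Each such interval contains an inversion, and alternate intervals are disjoint. So each track falls into at most $4KN'$ *batches*. For two batches on tracks at distance at most $K$, either one lies entirely before the other in phase, or both are single events of equal phase.

Encode the word by its letters, with separators for tracks and batches. At each track separator, record the total preorder by phase of the batches on this track and the next $K$ tracks. Call a code *valid* if these preorders agree on overlaps, strictly respect the order within each track, and have ties only between single events.

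Validity is a regular condition. Every valid code comes from a timed word, since we can place the tracks one at a time using the density of $(0,1)$. The guards are first-order definable on codes. The existence of a distinguishing word is therefore a satisfiability question for MSO[<] on finite words, which is decidable. ∎

*Proof of Theorem 3.1.* By Lemma 2.1 we work with strict words. Run two searches in parallel. The first enumerates words with rational time stamps and looks for one that distinguishes the sentences. The second uses Lemma 3.6 to look for an $N$ for which both languages are $N$-sortable, and then applies Lemma 3.7. If the sentences differ, the first search succeeds. If they are equivalent, the second succeeds by Theorem 3.2. Two sentences of the same direction are compared by the reduction of Lemma 2.1 and Proposition 2.3.

Let $\mathsf{gen}$ say that no two events are at a distance in $\{0,\dots,K\}$. This is expressible by a first-order sentence of either direction. On its models, small changes of the time stamps do not change any guard. Hence $\varphi$ and $\psi$ agree almost everywhere iff $\varphi\wedge\mathsf{gen}$ and $\psi\wedge\mathsf{gen}$ are equivalent. This proves (1).

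For (2), take any MTL formula, name its subformulae by fresh propositions, and assert their definitions globally. The result is an equisatisfiable conjunction $\varphi\wedge\psi$, in which $\varphi$ has timed modalities only in the future and $\psi$ only in the past. It is unsatisfiable iff $\varphi$ implies $\neg\psi$. Satisfiability of MTL with past is undecidable over finite words [4]. ∎

## 4. Expressiveness of the Common Part

We turn to our second result.

**Theorem 4.1.** *For a language of finite timed words, the following are equivalent. All formulae may have rational endpoints.*

1. *It agrees almost everywhere with an $\mathsf{NA}^-$ formula, and also with an $\mathsf{NA}^+$ formula.*
2. *It agrees almost everywhere with a formula of MITL with past.*
3. *It agrees almost everywhere with an open, non-adjacent 1-TPTL formula.*

*A formula as in (2) can be computed from two formulae as in (1).*

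The main implication is from (1) to (2). Conjoin $\mathsf{gen}$ to the two formulae in (1). They then define the same language $\mathcal L$, which is sortable by Theorem 3.2. Let $\varphi$ be the first-order forward sentence for $\mathcal L$, of depth at most $d$, and let $N'$ be given by Lemma 3.3. We seek an MITL formula that agrees with $\mathcal L$ on generic words. Through Section 4.4, words are generic and types are first-order.

We first show that two events can exchange phases when their surroundings are repetitive. This lets us contract a word around a definable set of events. We then show that MITL can evaluate $\varphi$ on the contracted word.

In a monoid $M$, write $s\le_{\mathcal J}s'$ if $s\in Ms'M$. Two elements are $\mathcal J$-equivalent if each is below the other. We use the following standard consequence of Green's relations [16].

**Fact 4.2.** *Let $s,s',u,v$ be $\mathcal J$-equivalent elements of a finite aperiodic monoid $M$. If $s,s'\in uM\cap Mv$, then $s=s'$.*

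### 4.1 Exchanging Two Events

**Lemma 4.3.** *There are $n$ and $\kappa$ with the following property. Let $w,w'$ differ only in the phase of an event $x$, which passes the phase of exactly one event $y$, on the opposite side of the cut. Let $J_0\subseteq\dots\subseteq J_n$ be intervals of phases, with $J_0$ containing both phases of $x$. Suppose that, for each $i<n$ and each track of the window, every $\kappa$-type of a factor of that track within $J_i$ also occurs as a factor on each of the two sides of $J_{i+1}\setminus J_i$. Then $w\in\mathcal L$ iff $w'\in\mathcal L$.*

*Proof.* Choose $k$ so that the $k$-type of a window determines all the sentences $\varphi_{p,q}$ of Lemma 3.4. Let $M$ be the monoid of $k$-types. A *run* of a window is a maximal factor whose events lie on a single track.

We repeatedly apply the same sort to both words, at cuts that differ from the given one by integers. Each sort avoids $x$ and $y$, and is chosen by Lemma 3.3 to be harmless for both. The two words continue to differ only in the exchange of $x$ and $y$. We use two operations.

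**Tidying.** *In any phase interval avoiding $x$ and $y$, sorts inside the interval can reduce the number of runs to at most a constant $B$.*

Apply harmless left sorts as long as they remove inversions. As in Lemma 3.7, each pair of tracks then has fewer than $N'$ disjoint subintervals containing an inversion. This bounds the number of places where the window passes to an earlier track. Between two such places there are at most $2D$ runs.

**Planting.** *Let $z$ be a window with at most $m$ runs. Suppose that we are given $\nu(m)=(N'+1)^{2(m+2D)}$ disjoint phase intervals, called sites, whose convex hull avoids $x$ and $y$. Suppose that in each site, each track has a factor with the $(k+m)$-type of the corresponding track of $z$. Then sorts inside the hull can create a factor of the window that has at most $m$ runs and the $k$-type of $z$.*

In each site, divide these factors into pieces that have the $k$-types of the runs of $z$. Make a list of at most $m+2D$ pieces. It starts with one piece for each track, consisting of the events of the site that precede the chosen factor. It continues with the pieces of the factors, in the order of $z$.

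Suppose that in each site the window begins with the first $i$ pieces. Call a phase just after them the *frontier* of the site. Initially $i=0$. Let the next piece lie on track $t$.

Divide the sites into consecutive groups of $N'+1$. In each group, Lemma 3.3 gives a harmless left sort, at the cut just after track $t$, of a slice between two frontiers. Keep the site in which this slice starts, extend it to the end of its group, and discard the rest of the group. In the site kept, the next piece now precedes all events on later tracks that lie beyond the frontier.

Repeat this with right sorts at the cut just before track $t$. These preserve the order among the tracks from $t$ onwards, and bring the piece ahead of the events on earlier tracks. So the piece now comes directly after the frontier. We have increased $i$ at the cost of dividing the number of sites by $(N'+1)^2$. At the end, the last pieces in the remaining site form the required factor.

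**Descent.** Define
$$m_0=2B+2,\quad m_{i+1}=5m_i+6B,\qquad n_0=0,\quad n_{i+1}=n_i+2\nu(m_i).$$
Put $n=n_{2|M|}$ and $\kappa=k+m_{2|M|}$. We arrange inductively that the two windows within $J_{n_i}$, denoted $W_i$ and $W'_i$, have at most $m_i$ runs, and that nothing outside $J_{n_i}$ has been changed.

For $i=0$, tidy the two sides of $x,y$ in $J_0$. For the step, the hypothesis provides $2\nu(m_i)$ sites on each side of $J_{n_{i+1}}\setminus J_{n_i}$. On each side, plant $W_i$ using half of the sites and $W'_i$ using the other half. Then tidy the three intervals that remain on that side. This gives
$$W_{i+1}=uW_iv,\qquad W'_{i+1}=uW'_iv,$$
where each of $u,v$ has a factor of the type of $W_i$ and one of the type of $W'_i$.

The types of $W_i$ descend in the $\mathcal J$-order, and so do those of $W'_i$. At some step $i<2|M|$, neither descends strictly. At that step the types of $u,v,W_{i+1},W'_{i+1}$ are all $\mathcal J$-equivalent. By Fact 4.2, $W_{i+1}$ and $W'_{i+1}$ have the same type.

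The two full windows therefore have the same type. The left stacks agree, and so do the right stacks. Lemma 3.4 completes the proof. ∎

### 4.2 Definable Sets of Events

A set of events, specified in every generic word, is *definable* if one MITL formula defines it in all of them. It is *sparse* if there is a uniform bound on its number of points in any time interval of length one. We use three facts.

**(D1)** Sets that are first-order definable from the order and definable sets are definable. This is Kamp's theorem [17].

**(D2)** For definable $X$, the statement $C^n_I$, "at least $n$ points of $X$ have their offset from the present time in $I$", is definable [9, 8]. Here $I$ is bounded, is not a singleton, and does not contain $0$. Indeed, let $I$ have midpoint $c$ and length $2\ell$, and put $I'=I\cap(-\infty,c)$ and $I''=I\setminus I'$. For $n\ge2$,
$$C^n_I=\bigvee_{0<i<n}\bigl(C^i_{I'}\wedge C^{n-i}_{I''}\bigr)\ \vee\ \Diamond_{I'}\bigl(X\wedge C^{n-1}_{(0,\ell]}\bigr)\ \vee\ \Diamond_{I''\setminus\{c\}}\bigl(X\wedge C^{n-1}_{[-\ell,0)}\bigr),$$
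where negative intervals refer to the past.

**(D3)** If $Z$ is definable and sparse and $c$ is rational, then the relation "$z\in Z$ and $\tau_z-\tau_y\lhd c$" is first-order over definable sets. For $c>0$ and $z>y$, compare the number of points of $Z$ in $(y,z]$ with the number of points of $Z$ after $y$ whose offset is $\lhd c$. The second number is bounded, and is available by (D2). The case $c<0$ is symmetric.

A point of $X$ is *$\varepsilon$-isolated* if, on at least one side, it has no neighbour in $X$ at distance less than $\varepsilon$. For definable $X$ and rational $\varepsilon>0$, these points form a definable sparse set.

Fix a quantifier rank, and let $m$ be the number of types of that rank. For the type $e$ of a non-empty word, let $X_e$ be the set of first positions of the inclusion-minimal factors of type $e$ in the sequence of letters. It is definable, and every factor of type $e$ contains one of its points. Minimal factors have bounded overlap, as in [8]:

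**Lemma 4.4.** *If $x_0<\dots<x_m$ are points of $X_e$, then the minimal factor of type $e$ starting at $x_0$ ends before $x_m$.*

*Proof.* By minimality, the ends of the corresponding factors satisfy $y_0<\dots<y_m$. If $y_0\ge x_m$, then $[x_i,y_0]$ and $[x_j,y_0]$ have the same type for some $i<j$. So $[x_j,y_i]$ has type $e$, contradicting the minimality of $[x_i,y_i]$. ∎

### 4.3 Contracting a Word

Let $\Lambda$ be a set of events, called *leaders*, that contains the first event. A *cell* consists of a leader and the events that follow it before the next leader. Write $\lambda x$ for the leader of the cell of $x$.

The *contraction* $w_\Lambda$ is a generic word obtained by moving all other events very close to their leaders. We require that, for every integer $j\ne0$,
$$\tau_y-\tau_x<j\ \text{ in }w_\Lambda\quad\Longleftrightarrow\quad \tau_{\lambda y}-\tau_{\lambda x}<j\ \text{ in }w.$$

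**Lemma 4.5.** *There are a definable sparse set $Z$ and a rational $\varepsilon>0$ such that, whenever $Z\subseteq\Lambda$ and all cells last less than $\varepsilon$, we have $w\in\mathcal L$ iff $w_\Lambda\in\mathcal L$.*

*Proof.* Take $n,\kappa$ from Lemma 4.3. Let $m$ be the number of $\kappa$-types, and use the sets $X_e$ for these types. Put $E=n(m+1)$ and $\varepsilon=1/(8(E+1))$.

Let $Z_0$ consist of the $\varepsilon$-isolated points of all the $X_e$. Given $Z_i$, put
$$T_i=\{\tau_z+j: z\in Z_i,\ j\in\mathbb Z,\ |j|\le4D\}.$$
Obtain $Z_{i+1}$ from $Z_i$ by adding, for each $e$ and each time in $T_i$, the first point of $X_e$ after that time and the last one before it. Obtain $Z$ from $Z_E$ by adding the first event at or after each time in $T_E$. These sets are sparse, and they are definable by (D1) and (D3).

Move the non-leaders continuously to their new places, one at a time, from left to right. No point of $Z_E$ moves, and no moving event meets a time in $T_E$. Neighbours in $X_e$ that were less than $\varepsilon$ apart stay less than $2\varepsilon$ apart.

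A guard can change only when the moving event passes a time $s$ such that another event is at $s+j_0$, with $0<|j_0|\le K$. We verify the hypothesis of Lemma 4.3 at such a moment.

Put $\rho_i=2\varepsilon(E+1-i)\le1/4$. Let $I_i$ be the largest open interval around $s$, within $(s-\rho_i,s+\rho_i)$, such that $I_i+j$ contains no point of $Z_i$ for any integer $|j|\le2D$. It exists because $s\notin T_E$. We have $I_0\supseteq\dots\supseteq I_E$.

*Claim.* If $|j|\le2D$ and $I_{i+1}+j$ contains a point of $X_e$, then so does each side of $(I_i\setminus I_{i+1})+j$.

Let $z$ be the first point of $X_e$ in $I_i+j$. Suppose first that the left end of $I_i$ is determined by a point of $Z_i$. Then the left end of $I_i+j$ lies in $T_i$. So $z\in Z_{i+1}$, and $z$ is outside $I_{i+1}+j$. Otherwise the left end of $I_i$ is $s-\rho_i$. Since $z\notin Z_0$, its predecessor in $X_e$ is less than $2\varepsilon$ earlier. Thus $\tau_z-j<s-\rho_{i+1}$, and again $z$ is outside $I_{i+1}+j$. The right side is symmetric, which proves the claim.

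Now take the cut $\min(s,s+j_0)+1/2$. The two events lie on opposite sides of it. The midpoints of the window's tracks have the form $s+j$ with $|j|\le 2D$. Let $J_i$ be the interval of phases of $I_{E-i(m+1)}$.

A factor of type $e$ within $J_i$ contains a point of $X_e$. By the claim, its track has $m+1$ points of $X_e$ on each side of $J_{i+1}\setminus J_i$. By Lemma 4.4, each side contains a factor of type $e$. So Lemma 4.3 applies, and membership never changes. ∎

Next we choose the leaders. For a set $S$ of events containing the first one, an *$S$-segment* runs from a point of $S$ up to, but not including, the next point of $S$, or to the end of the word.

**Lemma 4.6.** *Let $Z$ be definable and sparse, let $\varepsilon>0$ be rational, and let $m$ be the number of $k$-types, where $k\ge1$. There are definable sets $Z\subseteq S\subseteq\Lambda$, with $S$ sparse, such that all cells last less than $\varepsilon$ and, within each $S$-segment, all products of at least $m$ consecutive cells have the same $k$-type.*

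*Proof.* Use the sets $X_e$ for $k$-types. For a point of $X_e$, consider the shortest factor that ends just before it and contains a factor of type $e$. Put the point in $X_{e,e'}$, where $e'$ is the type of this factor, or $\bot$ if there is no such factor.

Let $Z'$ consist of $Z$ and the $\varepsilon$-isolated points of all the $X_{e,e'}$. It contains the first event. A *zone* is a maximal factor avoiding $Z'$. In a zone of type $e$, take the first $e'$, in some fixed order, such that $X_{e,e'}$ meets the zone. Call the points of $X_{e,e'}$ in this zone *chosen*.

Let $\Lambda$ consist of $Z'$ and all chosen points. Let $S$ consist of $Z'$ and the first and last chosen point of each zone. Both sets are definable by (D1), and $S$ is sparse. A chosen point has neighbours in $X_{e,e'}$ less than $\varepsilon$ away on both sides. Hence every event of a zone is less than $\varepsilon$ after its leader.

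An $S$-segment with more than one cell runs from the first to the last chosen point of a zone. Consider a product of at least $m$ of its cells. By Lemma 4.4, it begins with a factor of type $e$. It therefore ends with a factor of type $e'$, and $e'\le_{\mathcal J}e$. It is also a factor of the zone, whose type is $e$. So its type is $\mathcal J$-equivalent to $e$ and to $e'$. By Fact 4.2, all such products have the same type. ∎

### 4.4 Proof of Theorem 4.1

Take $Z,\varepsilon$ from Lemma 4.5, and $S,\Lambda,m$ from Lemma 4.6 with $k=dr$. It remains to express "$w_\Lambda\models\varphi$" by an MITL formula evaluated on $w$.

We construct definable sparse sets $S=S_0\subseteq S_1\subseteq\dots\subseteq S_d\subseteq\Lambda$. Call two events *$i$-similar* if they lie in the same $S_i$-segment, carry the same letter, and the parts of the segment before them, and likewise after them, have the same $ir$-type. We prove by induction on $i$:

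> For each subformula of depth at most $i$, the set of events at which it holds in $w_\Lambda$ is definable in $w$ and is a union of $i$-similarity classes.

This is clear for $i=0$. For the step, consider $\mu(\theta_1,\dots,\theta_n)$ with arguments of depth at most $i$. Treat the end of the word as an extra leader belonging to $S_i$. We measure *steps* along the sequence of leaders.

**Approximating the guards.** For $0<|j|\le K$, let $y_j(x)$ be the first leader later than $\tau_{\lambda x}+j$. In $w_\Lambda$, both guards of index $j$ at the anchor $x$ consist of the events before $y_j(x)$.

Let $S^+$ consist of the leaders at most $m$ steps from $S_i$, together with the leaders that, on some side, have fewer than $m+1$ other leaders at distance less than $1/2$. This set is definable and sparse.

Call a tuple of leaders $y_{-K}\le\dots\le y_K$ *admissible for $x$* if $y_0=\lambda x$ and, for each $j\ne0$:

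- $y_j$ compares with every point of $S^+$ in the same way as $y_j(x)$;
- if $y_j\notin S^+$, then it is more than $m$ steps from its neighbours in the tuple.

The true tuple is admissible. Indeed, suppose that $y_j(x)\notin S^+$. Then it lies less than $1/2$ after $\tau_{\lambda x}+j$. The $m+1$ leaders on each side of it therefore lie strictly between the times $\tau_{\lambda x}+j-1$ and $\tau_{\lambda x}+j+1$.

For a leader $z$, we have $y_j(x)\le z$ iff $\tau_z>\tau_{\lambda x}+j$. The strict comparison is the same statement for the leader preceding $z$. By (D3), admissibility is thus first-order over definable sets.

Obtain $S_{i+1}$ from $S^+$ by adding each leader at which, for some $j$, the comparisons of $y_j(\cdot)$ with the points of $S^+$ differ from those at the preceding leader. This set is again definable and sparse.

**The approximation is exact.** Let $x,x'$ be $(i+1)$-similar, and take an admissible tuple for each. We claim that $\mu$ has the same value at $x$ and at $x'$ when the guards end at the respective tuples.

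In each case, divide the $S_i$-segments at the $y_j$ with $j\neq0$, and on both sides of the anchor. The two tuples compare in the same way with $S^+$, so the pieces correspond. We check that corresponding pieces have the same $(i+1)r$-type.

- A piece that is not next to the anchor either has both ends in $S^+$, or has an end outside $S^+$. In the first case the two corresponding pieces are identical. In the second, both are products of at least $m$ cells of the same $S$-segment, and Lemma 4.6 applies.
- Suppose that the piece just before the anchor starts in $S^+$. Then it starts at the same point in both cases, no later than the start of the $S_{i+1}$-segment of $x$. Similarity gives equal types.
- Otherwise this piece starts at $y_{-1}\notin S^+$, and at least $m$ cells separate $y_{-1}$ from $y_0$. By Lemma 4.6, extending the piece to the start of its $S_i$-segment does not change its type. This reduces to the previous case.
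- The piece just after the anchor is treated symmetrically.

By induction, within each $S_i$-segment the arguments are given by first-order formulae of rank $ir$, which may depend on the segment. So each segment, labelled with the arguments, the guards and the anchor, has the same $r$-type in both cases. This proves the claim.

Applying the claim to the true tuples shows that the truth set of the modality is a union of $(i+1)$-similarity classes. Applying it with $x=x'$ shows that the modality holds at $x$ in $w_\Lambda$ iff $\mu(x)$ holds for some admissible tuple. The latter condition is definable by (D1). This completes the induction.

Finally, $\varphi$ is a first-order sentence over these definable sets. By (D1) and Lemma 4.5, an MITL formula agrees with $\mathcal L$ on all generic words. Thus (1) implies (2).

For (2) implies (3), the standard translation of MITL into 1-TPTL is non-adjacent. Replace each interval by its interior or its closure, according to the parity of the negations above it. This makes the formula open and changes it only on a null set. The implication from (3) to (1) is immediate.

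To compute the formula in (2), enumerate MITL formulae and test almost-everywhere agreement by Theorem 3.1. ∎

### 4.5 Limits of the Characterisation

Languages of MITL with past, and their complements, are accepted by timed automata [2, 3]. This shows that two restrictions in Theorem 4.1 are necessary.

**The null set.** The property "two events are exactly one time unit apart" is definable in both halves. Its complement is not accepted by a timed automaton [1], so it is not exactly definable in MITL.

**First-order modalities.** Place the first event at time $0$. Consider the property that there is an odd number of pairs $(x,y)$ with $\tau_x\in(0,1)$, $\tau_y\in(1,2)$ and $\tau_y-\tau_x<1$. Using modalities that count modulo two, we can count these pairs from either end. So the property has both a forward and a backward sentence.

Suppose that a timed automaton agreed with it almost everywhere. Take a generic word with the property, with many events of both kinds, whose phases alternate and are smaller than the granularity of the automaton. Along an accepting run, some $x$ is not stored in any clock at time $1$. Move its phase past that of one neighbouring $y$. The run remains accepting, but the parity changes. Small perturbations of the time stamps affect neither fact, so we have a contradiction.

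Hence Theorem 4.1 fails for second-order modalities, although Theorem 3.1 holds for them.

## 5. Conclusion

Over finite timed words, the two halves of partially adjacent 1-TPTL can be compared for equivalence, even though implication between them is undecidable. Up to null sets, and with rational endpoints, the properties they share are exactly those of MITL with past. This gives non-adjacency a semantic meaning: almost everywhere, it captures what does not depend on the direction in which adjacency is allowed.

Several questions remain. Our equivalence algorithm comes with no complexity bound, while the problem inherits the non-primitive recursive lower bound of future MTL [15]. We have not described the common properties on the exceptional null set. We also do not know whether integer endpoints suffice in Theorem 4.1 when the given formulae have integer endpoints. Finally, it would be interesting to decide equivalence between one-clock alternating timed automata that read in opposite directions, where Lemma 3.4 is not available.

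## References

1. R. Alur and D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
2. R. Alur, T. Feder and T. Henzinger. The benefits of relaxing punctuality. *Journal of the ACM* 43, 1996.
3. R. Alur and T. Henzinger. Back to the future: towards a theory of timed regular languages. FOCS 1992.
4. R. Alur and T. Henzinger. Real-time logics: complexity and expressiveness. *Information and Computation* 104, 1993.
5. W. Czerwiński, S. Lasota, R. Meyer, S. Muskalla, K. Narayan Kumar and P. Saivasan. Regular separability of well-structured transition systems. CONCUR 2018.
6. G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 1952.
7. H.-M. Ho, S. N. Krishna, K. Madnani, R. Majumdar and P. Pandya. Expressive equivalence between decidable freeze and metric timed temporal logics. CONCUR 2025.
8. H.-M. Ho and K. Madnani. When do you start counting? Revisiting counting and Pnueli modalities in timed logics. arXiv:2410.00539, 2024.
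9. P. Hunter, J. Ouaknine and J. Worrell. Expressive completeness for metric temporal logic. LICS 2013.
10. S. N. Krishna, K. Madnani, M. Mazo Jr. and P. K. Pandya. Generalizing non-punctuality for timed temporal logic with freeze quantifiers. FM 2021; arXiv:2105.09534.
11. S. N. Krishna, K. Madnani, A. Nag and P. K. Pandya. Openness and partial adjacency in one variable TPTL. arXiv:2411.00117, 2024.
12. S. Lasota and I. Walukiewicz. Alternating timed automata. *ACM Transactions on Computational Logic* 9, 2008.
13. K. Madnani, S. N. Krishna and P. K. Pandya. On the decidability and complexity of some fragments of metric temporal logic. arXiv:1305.6137, 2013.
14. K. Madnani, S. N. Krishna and P. K. Pandya. Partially punctual metric temporal logic is decidable. TIME 2014; arXiv:1404.6965.
15. J. Ouaknine and J. Worrell. On the decidability and complexity of metric temporal logic over finite words. *Logical Methods in Computer Science* 3, 2007.
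16. J.-É. Pin. *Varieties of Formal Languages*. Plenum, 1986.
17. A. Rabinovich. A proof of Kamp's theorem. *Logical Methods in Computer Science* 10, 2014.
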